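# The Query Complexity of Nodal Biharmonic Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The nodal biharmonic distance $\beta(s)$ is the sum of the squared biharmonic distances from a node $s$ to all other nodes. Liu, Zehmakan and Zhang (KDD 2024) estimate it within $n\epsilon$ in time $\widetilde O(\sqrt n/\epsilon^3)$ on $n$-node graphs with constant spectral gap. We determine how many graph queries this task needs.

Suppose the algebraic connectivity is known to be at least $1/\tau$ and the spectral gap at least $1/\kappa$, where $\tau\le\kappa\le\infty$. For $\epsilon\le1$, $\tau$ above an absolute constant, and graphs of unrestricted size and degree, the answer is
$$\min\{\tau^4,\ \tau^{5/2}\kappa\}/\epsilon^2 .$$
This holds up to a constant factor when $\kappa\le\tau^{3/2}$, and up to a factor $\mathrm{polylog}(\tau/\epsilon)$ otherwise. In terms of the spectral gap alone, the complexity is $\Theta(\kappa^{7/2}/\epsilon^2)$. In terms of the algebraic connectivity alone it is $\widetilde\Theta(\tau^4/\epsilon^2)$, however slowly the random walk mixes. In contrast, a factor-2 approximation of $\beta(s)$ needs $\Omega(n)$ queries even when the spectral gap is constant.

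## 1 Introduction

Distances derived from the graph Laplacian take account of all paths between two nodes. The *biharmonic distance* (BD) is the one given by the square of the Laplacian pseudoinverse. It originated in geometry processing [15], and is now used to rank edges [20] and to analyze noisy second-order consensus [21]. Summing the squared BD from one node gives the *nodal BD*, a measure of how peripheral that node is.

Liu, Zehmakan and Zhang [16] gave algorithms for pairwise and nodal BD that read only part of the graph. Their nodal bound grows with the number of nodes, the mixing time and the inverse algebraic connectivity. To our knowledge, no lower bound has shown which of these dependences are necessary.

We settle this question in the query model. Let $1/\tau$ and $1/\kappa$ be known lower bounds on the algebraic connectivity and the spectral gap, with $1\le\tau\le\kappa\le\infty$. Let the permitted error be $n\epsilon$ with $\epsilon\le 1$, and put
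$$B=\min\{\tau^4,\tau^{5/2}\kappa\}/\epsilon^2 .$$
We prove the following.

- **A lower bound.** For $\tau\ge10^5$ and $\bar m\ge10^4\tau$, nodal BD needs $\Omega(\min\{\bar m,B\})$ queries on graphs with at most $\bar m$ edges (Theorem 3.3).
- **A matching algorithm.** Either $O(\tau^{5/2}\kappa/\epsilon^2)$ or $O(\tau^4\epsilon^{-2}\log^7(2\tau/\epsilon))$ queries suffice (Theorem 5.1). The second bound does not depend on the size, degrees or mixing time of the graph. Both theorems also hold for the trace of the squared pseudoinverse, which is second-order network coherence up to normalization.
- **Running time.** The first algorithm takes $O(\tau^{5/2}\kappa^2/\epsilon^2)$ time, which is $O(1/\epsilon^2)$ for constant spectral gap. With the local PageRank solver of [14] and idealized linear solves, the expected time can be reduced to $B^{1+o(1)}$ (Theorem 5.2).
- **Relative error.** Liu et al. leave relative error for future work. For nodal BD it needs $\Omega(n)$ queries, even with spectral gap at least $1/32$ (Theorem 6.1).

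The bound $B$ is a product of two factors. Squared distances can be of order $\tau^{3/2}$ and no larger, so about $\tau^3/\epsilon^2$ nodes must be sampled. The contribution of a sampled node can depend on two edges hidden among $\min\{\tau,\kappa/\sqrt\tau\}$ others. Our algorithm spends about that many queries per sample on average.

## 2 Preliminary

### 2.1 Notations

All graphs are simple, undirected and connected, with node set $V=\{1,\dots,n\}$ and $m\ge1$ edges. We write $d$ for the degree vector, $D$ for the degree matrix, $A$ for the adjacency matrix and $L=D-A$ for the Laplacian. The volume of $S\subseteq V$ is $\mathrm{vol}(S)=\sum_{v\in S}d_v$. Let $e_v$ be a standard basis vector, $u=\mathbf 1/n$ the uniform distribution, and $H=I-\mathbf 1\mathbf 1^\top/n=L^\dagger L$.

The algebraic connectivity $\gamma_2$ is the second smallest eigenvalue of $L$. The transition matrix $P=D^{-1}A$ has eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$, and $\lambda=\max\{|\lambda_2|,|\lambda_n|\}$. Comparing Rayleigh quotients gives
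$$d_{\min}(1-\lambda_2)\le\gamma_2\le d_{\max}(1-\lambda_2).\tag{1}$$

For finite $\tau\geq1$ and $\tau\le\kappa\le\infty$, let $\mathcal G(\tau,\kappa)$ be the class of graphs with $\gamma_2\ge1/\tau$ and $1-\lambda_2\ge1/\kappa$. By (1), $\mathcal G(\kappa,\kappa)$ restricts only the spectral gap. The class $\mathcal G(\tau,\infty)$ restricts only the algebraic connectivity.

### 2.2 Problem Definition

**Definition 2.1.** The squared BD is $\beta(s,t)=\|L^\dagger(e_s-e_t)\|_2^2$. With $\psi(v)=\|L^\dagger e_v\|_2^2$, the nodal BD is
$$\beta(s)=\sum_{t\ne s}\beta(s,t)=n\psi(s)+\mathrm{Tr}(L^{2\dagger})=n\psi(s)+\sum_{v\in V}\psi(v).\tag{2}$$

**Problem 1** (Nodal BD query [16]). Given $n,\tau,\kappa$, a node $s$, an error $\epsilon\in(0,1]$ and query access to $G\in\mathcal G(\tau,\kappa)$, output a number that is within $n\epsilon$ of $\beta(s)$ with probability at least $2/3$.

A query asks for the degree of any node or for its $i$-th neighbor. Our lower bounds also allow asking whether two nodes are adjacent. Query counts are worst-case. Running times count queries, arithmetic operations and dictionary accesses at unit cost. Taking the median of $O(\log(1/\delta))$ runs reduces the failure probability to $\delta$.

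### 2.3 Existing Algorithms

The pairwise algorithm SWF of [16] uses random walks of length $\widetilde O(1/(1-\lambda))$. Its time bound is $\widetilde O((1-\lambda)^{-5}d_{\min}^{-4}\epsilon^{-2})$. The nodal algorithm SNB+ calls it on $\widetilde O(\gamma_2^{-2}\sqrt n/\epsilon)$ random targets.

Part of this cost is easy to remove. A single SWF sample is an unbiased estimate of a truncated pairwise distance, so one can draw a fresh target for every sample. This solves Problem 1 in time $\widetilde O((1-\lambda)^{-5}\epsilon^{-2})$, with logarithmic factors in $n$. It leaves open what the right exponent is, and whether the mixing time must appear at all.

## 3 A Lower Bound for Nodal Queries

We hide degree-preserving edge switches in many small gadgets. Edge switches were used for effective resistance lower bounds in [3]. Here each switch is placed at the far end of a long path, where it changes the contribution of the whole path by a constant factor.

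### 3.1 The Hard Graphs

Let $10^5\le\tau\le\kappa\le\infty$, and set
$$\ell=\lfloor\sqrt\tau/4\rfloor,\qquad k=\min\big\{\ell,\ \lfloor\sqrt{\kappa/(18\ell)}\rfloor\big\}.$$
Then $\ell\ge79$ and $k\ge8$. Also $k^2=\Theta(\min\{\tau,\kappa/\sqrt\tau\})$, and in particular $k^2=\Omega(\ell)$.

An *open gadget* consists of three parts:

- a path $s,p_1,\dots,p_\ell$;
- a clique on $\{p_\ell,a_1,\dots,a_k\}$;
- a clique on $\{s,b_1,\dots,b_k\}$.

To *close* the gadget at a pair $\{i,j\}$, replace the edges $a_ia_j$ and $b_ib_j$ by $a_ib_j$ and $a_jb_i$. The new neighbors take the positions of the old ones in the adjacency lists. No degree changes.

A *hard graph* consists of $M\ge6$ gadgets, each open or closed, that share only the node $s$. It has $n=1+M(\ell+2k)\le4\ell M$ nodes and $M(\ell+k^2+k)$ edges.

**Lemma 3.1.** Every hard graph has $\gamma_2\ge1/\tau$ and $1-\lambda\ge1/\kappa$.

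*Proof.* Fix $f\in\mathbb R^V$ and one gadget. Let $Q^-$ and $Q^+$ be the sums of $(f_x-f_y)^2$ and $(f_x+f_y)^2$ over its edges. Each of its nodes $v$ is within distance $\ell+1$ of $s$, so $(f_v-f_s)^2\le(\ell+1)Q^-$. Hence
$$\sum_{v\text{ in the gadget}}(f_v-f_s)^2\le3\ell(\ell+1)Q^-\le4\ell^2Q^-.\tag{3}$$
Summing over gadgets gives $1/\gamma_2\le4\ell^2\le\tau$.

The gadget contains a triangle through $s$. Writing $2f_s$ as an alternating sum around it gives $|f_s|\le\sqrt{Q^+}$. An alternating sum along a shortest path then gives $f_v^2\le(1+\sqrt{\ell+1})^2Q^+\le3\ell Q^+$.

The degrees within the gadget, including its share of $d_s$, sum to at most $2\ell+3k^2$. Moreover $3\ell(2\ell+3k^2)=6\ell^2+9\ell k^2\le\kappa$. For finite $\kappa$, summing over gadgets yields
$$\sum_vd_v(f_v-f_s)^2\le\kappa f^\top Lf,\qquad f^\top Df\le\kappa f^\top(D+A)f.$$
These show $1-\lambda_2\ge1/\kappa$ and $1+\lambda_n\ge1/\kappa$. ∎

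### 3.2 The Effect of One Switch

**Lemma 3.2.** There are numbers $c_0$ and $\Delta\ge\ell^4/36$, depending only on $\ell,k,M$, such that every hard graph with $Z$ closed gadgets satisfies
$$\beta(s)=Mc_0-Z\Delta,\qquad 0\le\beta(s)-\mathrm{Tr}(L^{2\dagger})\le576\Delta.$$

*Proof.* Delete the row and column of $s$ from $L$, invert, and pad with zeros to obtain a matrix $K$. It has one positive definite block $K_i$ for each gadget. Since $LKe_t=e_t-e_s$, we have $L^\dagger(e_t-e_s)=HKe_t$. Therefore
$$\beta(s)=\sum_{i=1}^M\Big(\mathrm{Tr}(K_i^2)-\frac1n\|K_i\mathbf 1\|_2^2\Big).$$
All closed gadgets are isomorphic. So the summand takes one value $c_0$ on open gadgets and one value $c_1$ on closed gadgets. Put $\Delta=c_0-c_1$.

In an open gadget the path edges are bridges, so the entry of $K_i$ at $(p_x,p_y)$ is $\min\{x,y\}$. Thus
$$\mathrm{Tr}(K_i^2)\ge\sum_{x,y=1}^\ell\min\{x,y\}^2\ge\ell^4/6.$$
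Also $\|K_i\mathbf 1\|_2^2/n\le(\ell+2k)\mathrm{Tr}(K_i^2)/n\le\mathrm{Tr}(K_i^2)/M$. Hence $c_0\ge5\ell^4/36$.

The diagonal entry $K_{vv}$ is the effective resistance between $v$ and $s$, which is at most their distance. In a closed gadget this distance is $1$ for each $b_j$, at most $3$ for each $a_j$, and at most $\min\{x,\ell+3-x\}$ for $p_x$. As $\ell\ge79$,
$$\mathrm{Tr}(K_i)\le(\ell+3)^2/4+4k\le\ell^2/3.$$
So $c_1\le(\mathrm{Tr}K_i)^2\le\ell^4/9$, and $\Delta\ge\ell^4/36$.

Finally, $L^\dagger e_s=-HKu$, and $\|K\|\le4\ell^2$ by (3). Thus $n\psi(s)\le16\ell^4\le576\Delta$, and (2) gives the last claim. ∎

### 3.3 Counting Queries

**Theorem 3.3.** Let $10^5\le\tau\le\kappa\le\infty$, $\epsilon\in(0,1]$ and $\bar m\ge10^4\tau$. Any algorithm that solves Problem 1 on all graphs in $\mathcal G(\tau,\kappa)$ with at most $\bar m$ edges makes $\Omega(\min\{\bar m,B\})$ queries. The same holds for estimating $\mathrm{Tr}(L^{2\dagger})$ within $n\epsilon$. Both bounds hold under the stronger promise $1-\lambda\ge1/\kappa$.

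*Proof.* Take
$$M=\Big\lfloor\min\Big\{\frac{\ell^6}{3600\epsilon^2},\ \frac{\bar m}{\ell+k^2+k}\Big\}\Big\rfloor .$$
Since $\ell\ge79$ and $\ell+k^2+k\le\tau/8$, we have $M\ge8\cdot10^4$. Put $\zeta=10/\sqrt M\le1/4$ and $\Pi=\binom k2\ge28$.

Define two distributions $\mathcal D_\pm$ on hard graphs. Each gadget is closed independently with probability $p=\frac12\pm\zeta$, at a uniformly random pair.

*An estimate distinguishes the distributions.* By Chebyshev's inequality, with probability at least $0.99$ we have $Z\ge M/2+5\sqrt M$ under $\mathcal D_+$, and likewise $Z\le M/2-5\sqrt M$ under $\mathcal D_-$. The choice of $M$ gives
$$n\epsilon\le4\ell M\epsilon\le\sqrt M\,\ell^4/15\le2.4\sqrt M\,\Delta,\qquad576\Delta\le2.4\sqrt M\,\Delta.$$
By Lemma 3.2, a correct estimate of either quantity determines $Z$ within $4.8\sqrt M$. The algorithm therefore identifies the sign with probability at least $2/3-0.01$ under each distribution. Its two transcript distributions, including its random bits, have total variation distance at least $0.3$. By Pinsker's inequality their Kullback–Leibler divergence is at least $0.18$.

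*Each query reveals little.* Every query can be answered by at most one test of the form "is this gadget closed at this pair?". Repeated tests, and tests in a gadget whose switch has been found, reveal nothing.

After $i<\Pi$ distinct negative tests in a gadget, a new test in it is positive with conditional probability
$$h(p)=\frac p{\Pi-pi}.$$
For $p\in[\frac14,\frac34]$ we have $\frac1{4\Pi}\le h(p)\le\frac3\Pi\le\frac12$ and $0<h'(p)\le16/\Pi$. Write $h_\pm=h(\frac12\pm\zeta)$. The conditional divergence of one answer is at most
$$\frac{(h_+-h_-)^2}{h_-(1-h_-)}\le\Big(\frac{32\zeta}\Pi\Big)^2\cdot8\Pi=O\Big(\frac1{M\Pi}\Big).$$

By the chain rule, $\Omega(M\Pi)$ queries are needed. Since $k^2=\Omega(\ell)$, this is $\Omega(\min\{\bar m,\ell^6k^2/\epsilon^2\})=\Omega(\min\{\bar m,B\})$. Lemma 3.1 shows that all the graphs used satisfy the promises. ∎

## 4 Estimating One Diagonal Entry

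We now turn to the upper bound. This section constructs deterministic estimates $F_0(v),F_1(v),\dots$ of $\psi(v)$, with increasing cost and accuracy. Throughout, $G\in\mathcal G(\tau,\kappa)$.

### 4.1 Two Bounds on Potentials

For $b\perp\mathbf 1$, let $\mathcal E(b)=b^\top L^\dagger b$. Note that $\|L^\dagger b\|_2^2\le\tau\mathcal E(b)$. Put $R=5\sqrt\tau$. The first lemma is a version, for algebraic connectivity, of square-root bounds known for random walks [17, 18].

**Lemma 4.1.** For all probability vectors $\mu,\nu$ we have $\mathcal E(\mu-\nu)\le R$. Consequently $\beta(s,t)\le5\tau^{3/2}$ and $\psi(v)\le5\tau^{3/2}$.

*Proof.* By convexity it suffices to bound $\rho=\mathcal E(e_s-e_t)$. Let $f=L^\dagger(e_s-e_t)$, and sort its values as $f_{(1)}\ge\dots\ge f_{(n)}$.

Let $U$ consist of the first $i<n$ nodes in this order. The differences of $f$ along the edges leaving $U$ are nonnegative and sum to $\mathbf 1_U^\top Lf\le1$. At least one such edge exists, so $f_{(i)}-f_{(i+1)}\le1$.

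Since $\rho=f_s-f_t$, we may assume $f_{(1)}\ge\rho/2$, exchanging $s$ and $t$ if necessary. Also $f_{(n)}\le0$, so $n-1\ge\rho/2$. Hence
$$\tau\rho\ge\|f\|_2^2\ge\sum_{0\le i\le\rho/2}(\rho/2-i)^2\ge\rho^3/24,$$
and $\rho\le R$. For the bound on $\psi$, use $L^\dagger e_v=L^\dagger(e_v-u)$. ∎

To treat both spectral assumptions together, let $(W,T)$ be either $(I,\tau)$ or, when $\kappa<\infty$, $(D,\kappa)$. The nonzero eigenvalues of $\widetilde L=W^{-1/2}LW^{-1/2}$ are at least $1/T$. So for $b\perp\mathbf 1$,
$$\mathcal E(b)=b^\top W^{-1/2}\widetilde L^\dagger W^{-1/2}b\le T\|W^{-1}b\|_\infty\|b\|_1.\tag{4}$$

**Lemma 4.2.** For $b\perp\mathbf 1$ and $\sigma\ge0$,
$$\|L^\dagger b\|_\infty\le2\sigma T\|W^{-1}b\|_\infty+e^{-\sigma}\sqrt{R\,\mathcal E(b)}.$$

*Proof.* Define
$$b_t=We^{-tW^{-1}L}W^{-1}b=W^{1/2}e^{-t\widetilde L}W^{-1/2}b,\qquad y=\int_0^{\sigma T}W^{-1}b_t\,dt.$$
Then $Ly=b-b_{\sigma T}$, so $L^\dagger b=Hy+L^\dagger b_{\sigma T}$.

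The matrix $e^{-tW^{-1}L}$ is stochastic, so $\|Hy\|_\infty\le2\|y\|_\infty\le2\sigma T\|W^{-1}b\|_\infty$.

The equality in (4) gives $\mathcal E(b_{\sigma T})\le e^{-2\sigma}\mathcal E(b)$. By Cauchy–Schwarz and Lemma 4.1, every entry $(e_v-u)^\top L^\dagger b_{\sigma T}$ of the second term has absolute value at most $\sqrt{R\,\mathcal E(b_{\sigma T})}$. ∎

### 4.2 The Error of a Spread Residual

Call a vector $x$ a *$q$-spreading* of a probability vector $\mu$ if the residual $r=\mu-Lx$ satisfies $0\le r\le2d/q$ entrywise. The residual is then also a probability vector.

The algorithm has two modes. Each specifies a budget $q_j$ and a correction vector $y_j$ for every level $j\ge0$.

| Mode | Budget $q_j$ | Correction $y_j$ |
|---|---|---|
| gap mode (needs $\kappa<\infty$) | $2^j\kappa/\sqrt\tau$ | a $q_j$-spreading of $u$ |
| connectivity mode | $4^j\tau$ | $0$ |

**Lemma 4.3.** In either mode, every $q_j$-spreading $x$ of $e_v$ satisfies
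$$\big|\,\|H(x-y_j)\|_2^2-\psi(v)\big|\le\epsilon_j,\qquad\text{where }\epsilon_j=64(j+1)^2\tau^{3/2}2^{-j}.$$

*Proof.* Put $q=q_j$, $r=e_v-Lx$, $\sigma=j+1$ and $\eta=3\sqrt\tau\,2^{-j}$. We first find vectors $b\perp\mathbf 1$ and $z$, and a choice of $(W,T)$, such that
$$L(x-y_j)=e_v-u-b-Lz,\quad\|b\|_1\le2,\quad T\|W^{-1}b\|_\infty\le\eta,\quad\|z\|_2\le2^{-j}.\tag{5}$$

In gap mode, let $r'=u-Ly_j$. Take $b=r-r'$, $z=0$ and $(W,T)=(D,\kappa)$. Then $T\|W^{-1}b\|_\infty\le2\kappa/q\le\eta$.

In connectivity mode, $r$ may be large on nodes of high degree. For the analysis, we move this mass one step further. Let $z_w=r_w/d_w$ if $d_w>\sqrt q$, and $z_w=0$ otherwise. Then $\|z\|_2\le\|z\|_1\le1/\sqrt q\le2^{-j}$.

The vector $r-Lz=(r-Dz)+Az$ is a probability vector with entries at most $2/\sqrt q+\|z\|_1\le3/\sqrt q$. In particular $1/n\le3/\sqrt q$. So (5) holds with $b=r-Lz-u$ and $(W,T)=(I,\tau)$.

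Now let $g=L^\dagger b$. By (4), $\mathcal E(b)\le2\eta$. Hence $\|g\|_2^2\le2\tau\eta$ and $\mathcal E(g)\le2\tau^2\eta$. Since $R=\frac532^j\eta$, we also have $e^{-\sigma}\sqrt{2R\eta}\le\eta$.

Apply Lemma 4.2 first to $b$ with $(W,T)$, and then to $g$ with $(I,\tau)$. This gives
$$\|g\|_\infty\le3\sigma\eta,\qquad\|L^\dagger g\|_\infty\le6\sigma^2\tau\eta+\tau\eta\le7\sigma^2\tau\eta.$$

Let $h=L^\dagger e_v$. By (5), $H(x-y_j)=h-g-Hz$. Moreover $h^\top g=(L^\dagger g)_v$. The error is therefore at most
$$2|h^\top g|+2\|g\|_2^2+2\|h\|_2\|z\|_2+2\|z\|_2^2\le18\sigma^2\tau\eta+7\tau^{3/2}2^{-j}\le\epsilon_j.\qquad∎$$

### 4.3 Algorithm Description

We compute spreadings by a push that leaves some mass at each pushed node. This is a thresholded divisible sandpile [13], closely related to the local push of [1, 6] and to flow diffusion [7].

> **Algorithm 1: Spread$(\mu,q)$**, for $1\le q\le m$
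>
> 1. Set $x\gets0$ and $r\gets\mu$.
> 2. While some node $w$ has $r_w>2d_w/q$:
>    - set $\xi\gets r_w/d_w-1/q$, then $x_w\gets x_w+\xi$ and $r_w\gets d_w/q$;
>    - add $\xi$ to $r_{w'}$ for every neighbor $w'$ of $w$.
> 3. Return $x$.

**Lemma 4.4.** Suppose it is known whether $q_j\le m$. Then a number $F_j(v)$ with $|F_j(v)-\psi(v)|\le\epsilon_j$ can be computed deterministically with $O(q_j)$ queries. The time is $O((j+1)\kappa q_j)$ in gap mode and polynomial in $q_j$ in connectivity mode.

*Proof.* Write $q=q_j$.

*Case $q\le m$.* Let $x=\mathrm{Spread}(e_v,q)$. In gap mode, let $y_j=\mathrm{Spread}(u,q)$ if $n<q$. If $n\ge q$, the zero vector is already a $q$-spreading of $u$, and we take $y_j=0$. Return
$$F_j(v)=\|x-y_j\|_2^2-\big(\mathbf 1^\top(x-y_j)\big)^2/n.$$
Lemma 4.3 gives the error bound. It remains to analyze one call of Spread, whose input has at most $q$ nonzero entries.

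At all times $r=\mu-Lx$ is a probability vector. Every node $w$ in the support $S$ of $x$ has $r_w\ge d_w/q$, so $\mathrm{vol}(S)\le q$. We need only the adjacency lists of $S$ and the degrees of the nodes that hold mass. Storing the answers gives $O(q)$ queries.

A push at $w$ costs $O(d_w)$ and raises $x_w$ by more than $1/q$. The work is therefore $O(q+q\,d^\top x)$. By Lemma 4.1 and Cauchy–Schwarz,
$$x_w-x_{w'}=(e_w-e_{w'})^\top L^\dagger(\mu-r)\le R.$$
Since $S\ne V$, all entries of $x$ are at most $R$. So Spread terminates after $O(q^2R)$ work.

For the sharper bound in gap mode, put $\rho=\mathrm{vol}(S)/(2m)\le1/2$ and $c=D(\mathbf 1_S-\rho\mathbf 1)$. Then $c\perp\mathbf 1$, $\|D^{-1}c\|_\infty\le1$ and $\|c\|_1\le2q$. By (4) and Lemma 4.2 with $\sigma=j+1$,
$$\tfrac12d^\top x\le c^\top x=c^\top L^\dagger(\mu-r)\le2\|L^\dagger c\|_\infty\le4\sigma\kappa+2e^{-\sigma}\kappa\sqrt{10\cdot2^j}=O(\sigma\kappa).$$

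*Case $q>m$.* Read the whole graph. By (1), $1-\lambda_2\ge1/\kappa'$ for $\kappa'=\min\{\kappa,\tau m\}$. Starting from $x=0$, perform $\lceil2\kappa'j\rceil$ iterations of
$$x\gets x+\tfrac12D^{-1}(e_v-u-Lx),$$
and return $F_j(v)=\|Hx\|_2^2$.

Each iteration multiplies $\mathcal E(e_v-u-Lx)$ by at most $(1-\frac1{2\kappa'})^2$. So $\|Hx-L^\dagger e_v\|_2\le e^{-j}\sqrt{\tau R}$, and the error is at most $3\tau Re^{-j}\le\epsilon_j$. The time is $O((j+1)\kappa'm)$. ∎

## 5 Sampling at Several Levels

### 5.1 Full Description of Algorithm

By (2), it remains to estimate the average of $\psi$. Evaluating every sampled node to accuracy $\epsilon$ would be too costly. We use multilevel Monte Carlo [8], which estimates the average of each difference $F_j-F_{j-1}$ separately. These differences shrink quickly, so the expensive levels need few samples. Set $F_{-1}=0$.

> **Algorithm 2: MultiPush$(G,s,\epsilon)$**
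>
> 1. Let $X=\tau^{3/2}/\epsilon$, and let $J$ be the least level with $\epsilon_J\le\epsilon/4$.
> 2. Read the degrees of nodes $1,2,\dots$ until their sum reaches $2q_J$ or no nodes remain. This decides whether $q_j\le m$ for every $j\le J$.
> 3. For $j=0,\dots,J$:
>    - draw $N_j=\lceil2^{20}X^2(j+1)^64^{-j}\rceil$ independent uniform nodes $v$;
>    - let $Y_j$ be the average of $F_j(v)-F_{j-1}(v)$ over them.
> 4. Put $Y=\sum_jY_j$ and return $n(F_J(s)+Y)$.

**Theorem 5.1.** Let $1\le\tau\le\kappa\le\infty$ and $\epsilon\in(0,1]$. With probability at least $2/3$, the output of MultiPush is within $n\epsilon$ of $\beta(s)$, and $nY$ is within $n\epsilon$ of $\mathrm{Tr}(L^{2\dagger})$.

- In gap mode it uses $O(\tau^{5/2}\kappa/\epsilon^2)$ queries and $O(\tau^{5/2}\kappa^2/\epsilon^2)$ time.
- In connectivity mode it uses $O(\tau^4\epsilon^{-2}\log^7(2\tau/\epsilon))$ queries and time polynomial in $\tau/\epsilon$.

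*Proof.* The expectations telescope, so $\mathbb EY=\frac1n\sum_vF_J(v)$. This is within $\epsilon/4$ of $\mathrm{Tr}(L^{2\dagger})/n$. Also $|F_J(s)-\psi(s)|\le\epsilon/4$.

We have $|F_j(v)-F_{j-1}(v)|\le3\epsilon_j$. For $j\ge1$ this follows from $\epsilon_{j-1}\le2\epsilon_j$, and for $j=0$ from Lemma 4.1. Thus
$$\mathrm{Var}(Y)\le\sum_{j=0}^J\frac{9\epsilon_j^2}{N_j}\le\frac{9\epsilon^2}{256}\sum_{j\ge0}\frac1{(j+1)^2}\le\frac{\epsilon^2}{12}.$$
By Chebyshev's inequality, $|Y-\mathbb EY|\le\epsilon/2$ with probability at least $2/3$. Together with (2), this proves correctness.

The minimality of $J$ gives $2^J\le512J^2X$, so $J=O(\log(2X))$. By Lemma 4.4, the number of queries is
$$O\Big(\sum_{j\le J}N_jq_j\Big)=O\Big(q_J+X^2\sum_{j\le J}(j+1)^64^{-j}q_j\Big).$$
In gap mode $q_j=2^jq_0$, so the series converges and the total is $O(X^2q_0)$. It still converges with the extra factor $(j+1)\kappa$ for time, giving $O(\kappa X^2q_0)$. In connectivity mode $q_j=4^jq_0$, and the total is $O(X^2q_0J^7)$. Substituting $X$ and $q_0$ completes the proof. ∎

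Reading the whole graph takes $O(m)$ queries. So Theorems 3.3 and 5.1 also match when the number of edges is restricted, up to the same logarithmic factor.

### 5.2 Reducing the Running Time

Lemma 4.3 holds for every spreading, so Spread can be replaced by a faster routine. A *$\theta$-approximate PageRank vector* [1] with seed $v$ and parameter $\alpha\in(0,1)$ is a vector $p\ge0$ such that
$$p=\alpha(e_v-r)+(1-\alpha)AD^{-1}p\quad\text{for some }0\le r\le\theta d.$$
Li, Xu, Yang and Zhou [14] compute one in expected time $\theta^{-1-o(1)}$, independent of $\alpha$. They work with idealized solves of symmetric diagonally dominant M-matrix (SDDM) systems, and the next theorem inherits that idealization. Our other results do not use it.

**Theorem 5.2.** Assume that $\theta$-approximate PageRank vectors can be computed in expected time $\theta^{-1-o(1)}$, uniformly in $\alpha$, and that SDDM systems can be solved exactly in almost linear time. Then Problem 1 can be solved in expected time $B^{1+o(1)}$.

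*Proof.* For $q\le m$, compute $p$ with $\theta=1/q$ and $\alpha=1/(1+2qR)$. Put $x=\frac{1-\alpha}\alpha D^{-1}p$. Then $e_v-Lx=r+p$, which is nonnegative and hence a probability vector.

As in Lemma 4.4, the entries of $x$ differ by at most $R$. So the entries of $D^{-1}p$ differ by at most $1/(2q)$. Since $\|p\|_1\le1$, the smallest of them is at most $1/(2m)\le1/(2q)$. Thus $p\le d/q$, and $x$ is a $q$-spreading of $e_v$.

For $q>m$, one SDDM solve gives $\psi(v)$ exactly. In both cases the bound $\epsilon_j$ holds for every outcome of the solver. With independent runs, the correctness proof of Theorem 5.1 is unchanged.

Use gap mode if $\kappa\le\tau^{3/2}$, and connectivity mode otherwise. Then $B=X^2q_0$. Given the vectors $y_j$, the expected time is $\sum_jN_jq_j^{1+o(1)}=B^{1+o(1)}$. In gap mode, compute each $y_j$ once as in Lemma 4.4. This takes $O(J\kappa2^Jq_0)=O(J^3B)$ time in total, because $\kappa\le\tau^{3/2}\le X$. ∎

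## 6 Nodal Queries with Relative Error

For relative error, no bound independent of $n$ is possible. The reason is that one hidden leaf can dominate $\beta(s)$ in a dense graph.

**Theorem 6.1.** For infinitely many $n$, estimating $\beta(s)$ within a factor of $2$ with probability $2/3$ needs $\Omega(n)$ queries, even on graphs with $1-\lambda\ge1/32$.

*Proof.* Let $N$ be a large multiple of $4$. Start with a clique on $N$ *base* nodes, and fix disjoint perfect matchings $E_1,\dots,E_{N/4}$ in it. To form $G_0$, delete each $E_i$ and add a node $w_i$ adjacent to all base nodes. Then add a node $s$ adjacent to every other node. Thus $n=5N/4+1$.

To form $G_i$ from $G_0$, delete the edges from $w_i$ to the base and restore $E_i$ in the vacated list positions. This makes $w_i$ a leaf attached to $s$.

In all these graphs, every non-leaf node has at least $3N/4-1$ base neighbors. Any two such nodes therefore share at least $N/2-2\ge n/4$ neighbors. Walks from them can be coupled to meet in one step with probability at least $1/4$. The standard coupling bound on eigenvalues gives $\lambda\le3/4$ for $G_0$.

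In $G_i$, one step from any node reaches a non-leaf with probability at least $1/2$. Any two walks can therefore be coupled to meet in two steps with probability at least $1/16$. So $\lambda^2\le15/16$ and $1-\lambda\ge1/32$.

In $G_0$, (1) gives $\gamma_2\ge N/4$, so $\beta(s)\le2n/\gamma_2^2=O(1/n)$. In $G_i$ we have $Le_{w_i}=e_{w_i}-e_s$, so $\beta(s)\ge\|He_{w_i}\|_2^2=1-1/n$.

The algorithm must thus distinguish $G_0$ from every $G_i$. For each $i$, its run on $G_0$ must make, with probability at least $1/3$, a query that is answered differently in $G_i$. Each query has this property for at most one $i$. So at least $N/12$ queries are needed. ∎

## 7 Related Work

**Biharmonic distance.** The closest work is [16], which poses Problem 1. Earlier methods use random projections and Laplacian solvers on the whole graph [20, 21]. For pairwise queries, Zheng and Zhang [22] later obtained a relative-error estimator with cubic dependence on the walk length, and Pan, Liao and Li [19] built an exact index. We do not address the optimal complexity of pairwise BD.

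**Effective resistance.** Query lower bounds for a single pair appear in [3, 11, 12]. Cui, Wei and Yang [6] determine the additive query complexity of that problem up to logarithmic factors, including its dependence on the spectral gap. They also show that local push can be query-optimal even when its running time is larger, as happens here. Problem 1 differs in that it averages over all nodes, and its complexity depends on the algebraic connectivity and the spectral gap separately.

**Averages of local quantities.** Exploring most sampled nodes briefly and a few at length is the idea behind sublinear algorithms for counting connected components [2, 4]. Multilevel trace estimation has also been applied to the Kirchhoff index [9]. Estimating the whole spectral density of the normalized Laplacian takes $2^{\Theta(1/\epsilon)}$ local queries [5, 10].

The push procedure, multilevel sampling and edge switching are all existing tools. The new ingredients are the gadget of Section 3 and the error bound of Lemma 4.3, which together fix the exponents.

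## 8 Conclusion

For $\tau$ above an absolute constant and $\epsilon\le1$, the query complexity of nodal BD is $\min\{\tau^4,\tau^{5/2}\kappa\}/\epsilon^2$. The bound is tight up to constants for $\kappa\le\tau^{3/2}$ and up to logarithmic factors otherwise. In particular, a promise on the spectral gap gives a polynomial saving only when $\kappa$ is below $\tau^{3/2}$.

Two questions remain. One is whether the logarithmic factors in connectivity mode can be removed. The other is the exact cost of relative error on sparse graphs, which Theorem 6.1 does not cover.

## References

1. R. Andersen, F. Chung, K. Lang. Local graph partitioning using PageRank vectors. FOCS 2006.
2. P. Berenbrink, B. Krayenhoff, F. Mallmann-Trenn. Estimating the number of connected components in sublinear time. *Information Processing Letters*, 2014.
3. D. Cai, X. Chen, P. Peng. Effective resistances in non-expander graphs. arXiv:2307.01218.
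4. B. Chazelle, R. Rubinfeld, L. Trevisan. Approximating the minimum spanning tree weight in sublinear time. *SIAM Journal on Computing*, 2005.
5. D. Cohen-Steiner, W. Kong, C. Sohler, G. Valiant. Approximating the spectrum of a graph. KDD 2018.
6. G. Cui, Z. Wei, M. Yang. Revisiting local push: faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076.
7. K. Fountoulakis, D. Wang, S. Yang. $p$-norm flow diffusion for local graph clustering. ICML 2020.
8. M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
9. Stochastic multilevel trace estimation for the Kirchhoff index. arXiv:2612.07698.
10. R.-H. Li, M. Liao, Y. Yang. Classical and quantum spectral density estimation under local graph access. arXiv:2608.22769.
11. Y. Yang, R.-H. Li, M. Liao, G. Wang. Improved algorithms for effective resistance computation on graphs. arXiv:2507.04674.
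12. Y. Yang, L. Lin, R.-H. Li, M. Liao, G. Wang. Theoretically and practically efficient resistance distance computation on large graphs. arXiv:2601.11159.
13. L. Levine, Y. Peres. Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile. *Potential Analysis*, 2009.
14. R.-H. Li, Q. Xu, Y. Yang, J. Zhou. Nearly optimal Personalized PageRank computation. arXiv:2610.06959.
15. Y. Lipman, R. Rustamov, T. Funkhouser. Biharmonic distance. *ACM Transactions on Graphics*, 2010.
16. C. Liu, A. N. Zehmakan, Z. Zhang. Fast query of biharmonic distance in networks. KDD 2024. arXiv:2408.13538.
17. R. Lyons, S. Oveis Gharan. Sharp bounds on random walk eigenvalues via spectral embedding. *International Mathematics Research Notices*, 2018.
18. R. I. Oliveira, Y. Peres. Random walks on graphs: new bounds on hitting, meeting, coalescing and returning. ANALCO 2019.
19. Y. Pan, M. Liao, R.-H. Li. BD-Index: scalable biharmonic distance queries on large graphs via divide-and-conquer indexing. arXiv:2512.02929.
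20. Y. Yi, L. Shan, H. Li, Z. Zhang. Biharmonic distance related centrality for edges in weighted networks. IJCAI 2018.
21. Y. Yi, B. Yang, Z. Zhang, Z. Zhang, S. Patterson. Biharmonic distance-based performance metric for second-order noisy consensus networks. *IEEE Transactions on Information Theory*, 2022.
22. D. Zheng, Z. Zhang. Efficient evaluation of biharmonic distance on graphs via probe-driven random walks. arXiv:2512.05460.
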